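# Strategyproofness and the Top Cycle without Pairwiseness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandt and Lederer characterized the top cycle by Fishburn-strategyproofness within the class of social choice correspondences (SCCs) that depend only on pairwise majority margins. We remove this informational restriction and obtain two opposite results. First, every anonymous, homogeneous, and strategyproof Condorcet extension that satisfies a continuity condition always returns a dominant set. The top cycle is therefore the finest such SCC. Under group-strategyproofness, Condorcet-consistency can be replaced with non-imposition and single-valuedness on profiles made up of two opposite camps of unequal size. Second, without homogeneity and continuity, every anonymous single-valued rule for $m$ alternatives and $n$ voters can be made group-strategyproof by adding $O(\log(mn))$ alternatives to its winner. This can be done while preserving anonymity and Condorcet-consistency, though we do not obtain neutrality or Pareto-optimality. For Condorcet extensions, the bound is optimal up to a constant factor when $n$ is odd, at least $m^2+m+1$, and polynomial in $m$.

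## 1 Introduction

By the theorem of Gibbard (1973) and Satterthwaite (1975), a non-imposing voting rule that picks a single winner from three or more alternatives is manipulable or dictatorial. One way out is to let the rule return a set of winners and to break the tie afterwards. If voters do not know how ties will be broken, it is natural to assume that they compare sets by Fishburn's extension. Some rules are strategyproof in this sense, but they are few and they often return large sets.

Brandt and Lederer (2023) explained this scarcity for *pairwise* SCCs, which only use the majority margins between alternatives. They proved that a pairwise SCC that is strategyproof, homogeneous, neutral, and non-imposing must return a *dominant set*, that is, a set whose members beat all other alternatives in majority comparisons. The smallest dominant set is the *top cycle*, so no such SCC is more decisive than the top cycle.

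Pairwiseness is a strong assumption. It discards most of the information in a profile, and it makes majority comparisons the basis of the decision from the outset. It is also central to their proof, where it is used to insert pairs of voters with opposite preferences. This leaves a basic question open: is the top cycle forced by incentives, or by the restriction to pairwise information?

We give two answers. The first is that pairwiseness can be exchanged for continuity. Our continuity condition says that when one electorate is gradually transformed into another, a new winner enters at a definite first point. It places no limit on which features of the ballots an SCC may use, and it is satisfied by scoring rules, Kemeny's rule, the maximin rule, and the top cycle. Theorem 1 shows that every anonymous, homogeneous, continuous, and strategyproof Condorcet extension returns a dominant set. Neutrality is not needed. A second version of the theorem assumes group-strategyproofness, and none of its axioms mentions majority comparisons. Instead of Condorcet-consistency, it requires non-imposition and a single winner whenever the electorate consists of two opposite camps of unequal size.

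The second answer is that strategyproofness alone is very far from forcing the top cycle. Theorem 2 takes an arbitrary anonymous single-valued rule, for example Borda's rule or Kemeny's rule with alphabetical tie-breaking. It produces an anonymous and group-strategyproof SCC that always contains the winner of this rule and never returns more than $O(\log(mn))$ alternatives. In particular, there is a group-strategyproof Condorcet extension with this bound, whereas the top cycle can consist of all $m$ alternatives. Theorem 3 shows that logarithmically many winners are necessary for Condorcet extensions when $n\ge m^2+m+1$ is odd.

The SCCs of Theorem 2 are not meant for practical use. The added alternatives may be poor ones, and the bound is only informative when $\log n$ is small compared to $m$. Their purpose is to determine what Fishburn-strategyproofness rules out by itself.

## 2 Related Work

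The preference extension we use goes back to Fishburn (1972) and Gärdenfors (1979). Stronger notions of strategyproofness lead to impossibility theorems for SCCs (Duggan and Schwartz, 2000; Barberà et al., 2001; Ching and Zhou, 2002). The Fishburn-strategyproof Condorcet extensions we know from the literature are the Condorcet rule, the top cycle, and variants of these that exclude Pareto-dominated alternatives (Gärdenfors, 1976; Brandt and Brill, 2011; Brandt and Lederer, 2023). Each of them returns all alternatives on some profiles. For the weaker notion of Kelly-strategyproofness, Brandt (2015) identified finer SCCs and observed that sufficiently large choice sets are strategyproof simply because they are incomparable.

The closest work is that of Brandt and Lederer (2023). Theorem 1 does not formally contain their theorem, because pairwise SCCs need not be continuous. However, every SCC in their characterization turns out to be continuous, while our axioms also cover SCCs that are not pairwise. Brandt and Geist (2016) showed that no SCC that is neutral and depends only on the majority relation is both Fishburn-strategyproof and Pareto-optimal, given sufficiently many alternatives and voters. Brandt and Lederer (2025) proved, without informational restrictions, that Condorcet-consistency and Pareto-optimality are incompatible with the stronger notion of even-chance strategyproofness when $m\ge5$ and $n\ge 5$ is odd. Botan and Endriss (2021) studied which tournament solutions protect Condorcet winners from manipulation.

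We borrow several ideas. Our continuity condition strengthens that of Young (1975). The requirement that every alternative be weakly beaten by another winner, used in Lemma 7, is essentially the Condorcet-stability of Brandt and Lederer (2023). The construction for Theorem 2 combines the chains of Banks (1985) with cover-free families (Kautz and Singleton, 1964; Erdős et al., 1982). Theorem 3 uses the random tournaments of Erdős (1963) and the construction of McGarvey (1953).

## 3 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives. A *profile* $R$ assigns a strict ranking $\succ_i$ of $A$ to each voter $i$ of a finite, non-empty electorate. The number of voters is denoted by $n$. We write $x\succsim_R y$ if at least half of the voters prefer $x$ to $y$, and $x\succ_R y$ if more than half do. Relations are applied to sets elementwise, so $X\succ_i Y$ means that $x\succ_i y$ for all $x\in X$ and $y\in Y$. Logarithms are to base 2.

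A non-empty set $X$ is *dominant* if $X\succ_R A\setminus X$. If $\{w\}$ is dominant, $w$ is the *Condorcet winner*. Dominant sets are nested, and the smallest one is the *top cycle* $\mathit{TC}(R)$.

### Social Choice Correspondences

An SCC $f$ maps every profile to a non-empty subset of $A$. A *social choice function (SCF)* maps every profile to one alternative. An SCC $f$ is a *refinement* of $f'$ if $f(R)\subseteq f'(R)$ for all $R$. It is a *dominant set rule* if $f(R)$ is always dominant. We use the following properties.

- $f$ is *anonymous* if it depends only on how many voters report each ranking.
- $f$ is *homogeneous* if replacing every voter with the same number of copies does not change the outcome.
- $f$ is *non-imposing* if every singleton is returned for some profile.
- $f$ is a *Condorcet extension* if $f(R)=\{w\}$ whenever $w$ is the Condorcet winner.
- $f$ satisfies the *majority criterion* if $f(R)=\{w\}$ whenever more than half of the voters rank $w$ first.
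- $f$ is *resolute on polarized profiles* if $|f(R)|=1$ whenever all voters report some ranking or its reverse, and these two camps differ in size.

An anonymous and homogeneous SCC only depends on the *distribution* $p$ of a profile, the rational vector that lists the share of voters with each ranking. We then write $f(p)$ and $\succsim_p$. The *segment* from $p$ to $p'$ consists of the distributions $(1-\lambda)p+\lambda p'$ with rational $\lambda\in[0,1]$.

An anonymous and homogeneous SCC $f$ is *continuous* if, for all distributions $p,p'$ and all $x\in f(p')$, the set
$$\{\lambda\in[0,1]\cap\mathbb Q:\ x\in f((1-\lambda)p+\lambda p')\}$$
has a least element. If $x\notin f(p)$, this element is positive. Applying the definition to every point of a segment at which an alternative outside of $f(p)$ is chosen, we get
$$f((1-\lambda)p+\lambda p')\subseteq f(p)\quad\text{for all sufficiently small }\lambda>0. \tag{1}$$

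Condition (1) is Young's familiar requirement that a small group of additional voters can break ties but cannot create new winners. Our definition also requires that ties actually occur, so an SCC cannot avoid them by placing its thresholds at irrational points.

Continuity holds whenever the region in which each alternative wins is a finite union of polyhedra given by weak linear inequalities with rational coefficients. This covers scoring rules with rational scores, Kemeny's rule, the maximin rule, and the top cycle. It also holds for the *robust* dominant set rules of Brandt and Lederer (2023), which satisfy $f(R')\subseteq f(R)$ whenever $f(R)$ is dominant in $R'$. These rules satisfy (1) and only depend on the majority relation, which changes at finitely many rational points of a segment.

### Fishburn's Extension and Strategyproofness

For distinct sets $X$ and $Y$, voter $i$ *prefers* $Y$ to $X$ if
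$$Y\setminus X\succ_i X\quad\text{and}\quad Y\succ_i X\setminus Y.$$
An SCC $f$ is *group-strategyproof* if there is no profile $R$ and non-empty group of voters who can change their reports, yielding $R'$, such that every member prefers $f(R')$ to $f(R)$ according to his ranking in $R$. It is *strategyproof* if this holds for groups of size one. The top cycle is group-strategyproof (Brandt and Lederer, 2023).

## 4 Results

We begin with the characterization.

**Theorem 1.** *Let $f$ be an anonymous, homogeneous, and continuous SCC. Then $f$ is a dominant set rule if one of the following conditions holds.*

*(i) $f$ is a strategyproof Condorcet extension.*

*(ii) $f$ is group-strategyproof, non-imposing, and resolute on polarized profiles.*

The proof first derives the majority criterion and shows that only Condorcet winners can win alone. Suppose then that a loser $x$ weakly beats a winner $w$. We let half of the voters move the choice set to the top of their rankings, with $w$ in first place, while the other half prefer $x$ to $w$. By continuity, a new alternative could only enter by enlarging the choice set, which these voters would want to prevent. By working with a minimal counterexample and ordering the winners carefully, we also ensure that no alternative leaves. At the end, $w$ is one vote short of an absolute majority and $x$ is still unchosen. A voter who ranks $x$ first and $w$ second can then manipulate.

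The top cycle satisfies all assumptions of Theorem 1 and is contained in every dominant set. This gives the following characterization.

**Corollary 1.** *The top cycle is the finest anonymous, homogeneous, and continuous SCC that satisfies (i), and also the finest one that satisfies (ii). In particular, it has no proper refinement that is anonymous, homogeneous, continuous, and strategyproof.*

Our second theorem shows that the picture changes completely when homogeneity and continuity are dropped.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every anonymous SCF $g$, there is an anonymous and group-strategyproof SCC $f$ such that*
$$g(R)\in f(R)\quad\text{and}\quad |f(R)|\le c\log(mn)$$
*for all $n$ and all profiles $R$ with $n$ voters. If $g$ selects the Condorcet winner whenever there is one, $f$ can be chosen to be a Condorcet extension.*

The proof rests on the following observation. If no set in a family contains the intersection of two others, then each voter considers at most one set of the family to be worse than some other set of the family. Among any $n+1$ of these sets, one is therefore maximal for all voters at once. Such families can be exponentially large in the size of their ground set. We can thus reserve $O(\log(mn))$ alternatives and assign $n+1$ subsets of them to each possible winner of $g$. We then return the winner together with one of its subsets that is maximal for everybody. Any change of the winner now entails a change of the subset that no voter welcomes.

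Condorcet-consistency requires more, because the outcome has to collapse to a singleton as soon as a Condorcet winner appears. We make this transition safe by including, for every alternative, a winner that weakly beats it. A short Banks chain achieves this with $O(\log m)$ further alternatives, and this number cannot be improved.

**Theorem 3.** *Let $m\ge4$ and let $n\ge m^2+m+1$ be odd. Every strategyproof Condorcet extension returns more than $\log m-2\log\log m$ alternatives for some profile with $n$ voters.*

Hence, for fixed $d$ and odd $n$ with $m^2+m+1\le n\le m^d$, the smallest possible worst-case number of winners of a strategyproof Condorcet extension is $\Theta(\log m)$. Anonymity and group-strategyproofness come at no more than a constant factor.

Some remarks on the scope of these results follow.

**Remark 1 (Pareto-optimality).** Consider three voters with rankings $a,b,c,d$ and $b,c,d,a$ and $c,d,a,b$, and place any further alternatives at the bottom. The top cycle is $\{a,b,c,d\}$, although everybody prefers $c$ to $d$. For $m\ge4$, no SCC covered by Theorem 1 is therefore Pareto-optimal.

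**Remark 2 (Role of the axioms).** Continuity cannot be omitted from Theorem 1(i). The top cycle of the Pareto-optimal alternatives is an anonymous, homogeneous, and strategyproof Condorcet extension (Brandt and Lederer, 2023), and it omits $d$ in Remark 1. The maximin rule shows that strategyproofness is needed.

The next example shows that Condorcet-consistency is needed in (i) and that groups are needed in (ii). Let $A=\{a,b,c,d\}$. Let $N_x$ be the set of voters who rank $x$ first, and let $B_1$ and $B_2$ be the sets of voters who report $c,b,a,d$ and $d,b,a,c$, respectively. Return $\{a\}$ if both $N_a\cup B_1$ and $N_a\cup B_2$ are strict majorities. Return $\{x\}$ for $x\ne a$ if $N_x$ is a strict majority. Otherwise, return $A$.

This SCC is anonymous, homogeneous, and continuous, and it satisfies the majority criterion. It is also strategyproof:

- A voter can only compare $\{x\}$ with $A$ if he ranks $x$ first or last. He then belongs to all or to none of the majorities required for $x$, so he cannot gain.
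- An outcome $\{x\}$ with $x\neq a$ can only be changed by a voter in $N_x$.
- If the outcome is $\{a\}$ and a voter prefers $x$ to $a$, one of the majorities $N_a\cup B_j$ contains neither him nor a member of $N_x$. So he cannot obtain $\{x\}$.

Yet for $n=10$, $|N_a|=4$, and $|B_1|=|B_2|=3$, the outcome is $\{a\}$ while $b\succ_R a$.

**Remark 3 (Strengthening strategyproofness).** The extension of Gärdenfors (1976) agrees with Fishburn's on nested sets. If $X$ and $Y$ are not nested, it only requires $Y\setminus X\succ_i X\setminus Y$ for $Y$ to be preferred. For this extension, dominant sets arise without anonymity, homogeneity, or continuity. Let $n$ be odd, and let $f$ satisfy the majority criterion and group-strategyproofness with respect to Gärdenfors's extension. Then $X=f(R)$ is dominant whenever every ordered pair of alternatives occupies the first two positions of some ranking in $R$.

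To see this, suppose that $x\succ_R w$ for some $x\notin X$ and $w\in X$. Choose a set $S$ of $(n+1)/2$ voters who prefer $x$ to $w$, including a voter $j$ whose ranking starts with $x,w$. Let all other voters move $X$ to the top, with $w$ first. The new outcome $Y$ is contained in $X$, since these voters would otherwise gain by reverting. If $Y\ne\{w\}$, voter $j$ gains by ranking $w$ first. If $Y=\{w\}$, the group $S$ gains by ranking $x$ first.

For $m\ge3$ and odd $n\ge3m^2$, the construction in the proof of Theorem 3 yields such profiles with $\mathit{TC}(R)=A$. So Theorem 2 fails for this extension.

**Remark 4 (Open problems).** We do not know whether Young's condition (1) suffices for Theorem 1. We also do not know whether the dependence on $n$ in Theorem 2 can be removed, or whether a comparable bound is compatible with Pareto-optimality.

## Appendix A: Omitted Proofs

Section A.1 prepares the proof of Theorem 1, and Section A.2 provides the ingredients for Theorem 2. The three theorems are proved in Section A.3.

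### A.1 Implications of Strategyproofness

In this subsection, $f$ is anonymous, homogeneous, continuous, and strategyproof. We replicate the electorate whenever we need to select a given rational share of the voters.

**Lemma 1.** *Let $f(R)=\{w\}$. The outcome remains $\{w\}$ if a voter switches to a ranking with $w$ first, or if a voter who ranks $w$ last switches to any ranking.*

*Proof.* A voter who ranks $w$ first prefers $\{w\}$ to every other set, so in the first case he would undo any change. A voter who ranks $w$ last prefers every other set to $\{w\}$, so in the second case any change would be a manipulation. ∎

**Lemma 2.** *Under either condition of Theorem 1, $f$ satisfies the majority criterion.*

*Proof.* This is immediate under (i), so assume (ii). Fix $w$ and a ranking $\sigma$ with $w$ first. By non-imposition and Lemma 1, $f$ returns $\{w\}$ when all voters report $\sigma$.

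Consider the segment from this distribution to one in which a share greater than $1/2$ reports $\sigma$ and the rest report its reverse. Suppose that some alternative other than $w$ is chosen on this segment, and take the first point at which this happens. All earlier points have outcome $\{w\}$, so $w$ is also chosen at this point by (1). This contradicts resoluteness on polarized profiles. The outcome is thus $\{w\}$ on the entire segment.

By Lemma 1, the $\sigma$-voters can now switch to arbitrary rankings with $w$ first, and the remaining voters can switch to arbitrary rankings, without changing the outcome. ∎

**Lemma 3.** *Under either condition of Theorem 1, $f(p)=\{w\}$ implies that $w$ is the Condorcet winner in $p$.*

*Proof.* Suppose that $x\succsim_p w$ for some $x\ne w$. Choose half of the voters, including all who prefer $w$ to $x$, and let them switch to a ranking that starts with $w,x$. By Lemma 1, the outcome is still $\{w\}$. Next, mix in a small share $\delta>0$ of voters who rank $x$ first. By (1), the outcome remains $\{w\}$.

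For every $z\neq x$, a share of at least $(1-\delta)/2+\delta>1/2$ now prefers $x$ to $z$. For $z=w$ these are the unchanged and the new voters, and otherwise they are the switched and the new voters. So $x$ is the Condorcet winner, which contradicts (i). Under (ii), the voters who prefer $x$ to $w$ can obtain $\{x\}$ by ranking $x$ first, due to Lemma 2. This contradicts group-strategyproofness. ∎

The next lemma extends the first part of Lemma 1 to larger choice sets.

**Lemma 4.** *Let $f(p)=X$, and let $\tau$ be a ranking that places $X$ above $A\setminus X$. Let $p'$ arise from $p$ by letting some voters switch from a ranking $\sigma$ to $\tau$. Suppose that $\tau$ places $X\setminus f(q)$ above $f(q)$ for every $q$ on the segment from $p$ to $p'$ with $f(q)\subsetneq X$. Then $f(q)=X$ on the entire segment.*

*Proof.* Let $p_\lambda=(1-\lambda)p+\lambda p'$. For each rational $\lambda$, we can choose an electorate in which both $p$ and $p_\lambda$ are realized. Then $p_\lambda$ is reached from $p$ by finitely many steps along the segment, in each of which one voter switches from $\sigma$ to $\tau$.

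A voter with ranking $\tau$ prefers $X$ to every proper superset of $X$. By assumption, he also prefers $X$ to every proper subset that occurs on the segment. Since he could undo his step, no step leads from $X$ to a proper superset or a proper subset of $X$. In particular, $f(p_\lambda)=X$ whenever no alternative outside of $X$ is chosen on $[0,\lambda]$.

Suppose that some alternative outside of $X$ is chosen on the segment. By continuity, there is a first point $\lambda^*>0$ at which this happens. Then $f(p_\lambda)=X$ for all $\lambda<\lambda^*$. Applying (1) at $p_{\lambda^*}$ in the direction of $p$ gives $X\subseteq f(p_{\lambda^*})$. The last step towards $p_{\lambda^*}$ therefore leads from $X$ to a proper superset, a contradiction. ∎

### A.2 Chains and Cover-Free Families

Let $T$ be a tournament on $A$ and $\pi$ an ordering of $A$. The *chain* $K(T,\pi)$ is built by going through the alternatives in the order $\pi$ and adding each alternative that beats all those added before it. Throughout the proof of Theorem 2, we let $k=\lceil\log m\rceil+1$.

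**Lemma 5.** *Every alternative other than the last member of $K(T,\pi)$ is beaten by a member of $K(T,\pi)$. Moreover, there is a list $\Pi$ of $m^2$ orderings such that every tournament $T$ satisfies $|K(T,\pi)|\le k$ for some $\pi\in\Pi$.*

*Proof.* A rejected alternative loses to an earlier member, and the last member beats all other members. This proves the first claim.

Now fix $T$ and draw $\pi$ uniformly at random. Let $V_j$ be the set of alternatives that beat each of the first $j$ members of the chain, with $V_0=A$ and $V_j=\emptyset$ once the chain has ended. If $V_j\neq\emptyset$, member $j+1$ is the $\pi$-first element of $V_j$. Conditional on the first $j$ members, this element is uniformly distributed on $V_j$. It is therefore beaten by $(|V_j|-1)/2$ elements of $V_j$ in expectation.

Hence $\mathbb E|V_k|\le m2^{-k}\le1/2$, and the chain has more than $k$ members with probability at most $1/2$. The probability that $m^2$ independent orderings all fail for $T$ is at most $2^{-m^2}$. Since there are fewer than $2^{m^2}$ tournaments, a suitable list exists. ∎

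For the next lemma, consider a family of sets $W_\alpha\subseteq A$ indexed by *labels* $\alpha$ such that
$$W_\beta\cap W_\gamma\not\subseteq W_\alpha\qquad\text{whenever }\alpha\notin\{\beta,\gamma\}. \tag{2}$$
In other words, the complements form a 2-cover-free family. The case $\beta=\gamma$ is included, so the sets are distinct. Call a label $\alpha$ *improvable* for a voter if he prefers $W_\beta$ to $W_\alpha$ for some $\beta\ne\alpha$.

**Lemma 6.** *If (2) holds, at most one label is improvable for each voter.*

*Proof.* Suppose that voter $i$ prefers $W_\beta$ to $W_\alpha$ and $W_\delta$ to $W_\gamma$, where $\alpha\ne\gamma$. Then $\alpha\notin\{\beta,\gamma\}$ and $\gamma\notin\{\delta,\alpha\}$. By (2), there are alternatives
$$u\in(W_\beta\cap W_\gamma)\setminus W_\alpha\quad\text{and}\quad v\in(W_\delta\cap W_\alpha)\setminus W_\gamma.$$
The first preference implies $u\succ_i v$, and the second implies $v\succ_i u$. ∎

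Finally, we give a condition under which an SCC can be turned into a Condorcet extension.

**Lemma 7.** *Let $h$ be group-strategyproof. Suppose that for every profile $R$ without a Condorcet winner and every $w\in A$, there is $v\in h(R)\setminus\{w\}$ with $v\succsim_R w$. Then the SCC $f$ that returns the Condorcet winner if it exists, and $h(R)$ otherwise, is group-strategyproof.*

*Proof.* Consider a deviation between two profiles. It cannot be a manipulation if neither profile has a Condorcet winner or if both have the same one. In the remaining case, one of the profiles, $R^1$, has a Condorcet winner $w$ that is not the Condorcet winner of the other profile, $R^2$.

The set $f(R^2)$ contains some $v\ne w$ with $v\succsim_{R^2}w$. This is the Condorcet winner of $R^2$ if there is one, and it exists by assumption otherwise. Since $w\succ_{R^1}v$, some voter ranks $w$ above $v$ in $R^1$ and $v$ above $w$ in $R^2$. He belongs to the deviating group. If $R^1$ is the truthful profile, he does not prefer $f(R^2)$ to $\{w\}$. If $R^2$ is the truthful profile, he does not prefer $\{w\}$ to $f(R^2)$. ∎

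### A.3 Proofs of the Main Results

**Proof of Theorem 1.** Call $(p,w,x)$ a *violation* if $w\in f(p)$, $x\notin f(p)$, and $x\succsim_p w$. We need to show that there is no violation, so suppose that one exists. Choose it such that $X=f(p)$ is as small as possible. Subject to this, let the number $r$ of strongly connected components of $\succsim_p$ on $X\setminus\{w\}$ be as small as possible.

By Lemma 3, $|X|\ge2$. Since $\succsim_p$ is complete, the components can be numbered $S_1,\dots,S_r$ such that $S_i\succ_p S_j$ for $i<j$.

*Step 1: Moving half of the voters.* For each ranking $\sigma$, define
$$\sigma^*:\quad w,\ S_r,\ S_{r-1},\ \dots,\ S_1,\ A\setminus X,$$
where each block is ordered as in $\sigma$. Choose half of the voters, including all who prefer $w$ to $x$. Treating one ranking $\sigma$ at a time, let the chosen voters switch from $\sigma$ to $\sigma^*$. This defines a path consisting of finitely many segments.

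Along the path, $x$ weakly beats $w$ because the other half of the voters prefer $x$ to $w$. The majority margins within each $S_i$ do not change. Stop the path at the first point at which two alternatives from different components are tied, or at its end if there is no such point. Margins are linear on each segment, so the stopping point $q$ is rational. Up to and including $q$, all members of $S_i$ weakly beat all members of $S_j$ for $i<j$.

*Step 2: The outcome remains $X$.* We apply Lemma 4 to the segments up to $q$, one after another. To verify its hypothesis, suppose that the outcome at some point of such a segment is $Y\subsetneq X$. By the minimality of $|X|$, the set $Y$ is dominant at this point.

Since $x\notin Y$ weakly beats $w$, we have $w\notin Y$. A dominant set cannot split any of the strongly connected sets $S_i$, and it contains $S_i$ if it contains $S_j$ for some $j>i$. Hence $Y=S_1\cup\dots\cup S_j$ for some $j$, and $\sigma^*$ places $X\setminus Y$ above $Y$, as required. It follows that $f(q)=X$.

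If two alternatives from different components were tied in $q$, these components would merge, and no component would split. Then $(q,w,x)$ would be a violation with choice set $X$ and fewer than $r$ components. So $q$ is the end of the path. In $q$, half of the voters rank $w$ first and the other half prefer $x$ to $w$.

*Step 3: Deriving the contradiction.* Let $q_0$ be a distribution in which half of the rankings start with $w,x$ and the other half start with $x,w$. Let $q'=(1-\delta)q+\delta q_0$ for a small rational $\delta>0$. By (1), $f(q')\subseteq X$, so $x\notin f(q')$. Since $x$ and $w$ are tied in $q'$, Lemma 3 shows that $f(q')\ne\{w\}$.

A voter whose ranking starts with $x,w$ therefore prefers $\{w\}$ to $f(q')$. Exactly half of the voters in $q'$ rank $w$ first, and he is not among them. By ranking $w$ first, he obtains $\{w\}$ due to Lemma 2. This contradicts strategyproofness. ∎

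**Proof of Theorem 2.** Deviations do not change the number of voters, so we treat each $n$ separately. We construct an anonymous and group-strategyproof SCC $h$ that contains the winner of $g$, has the claimed size, and satisfies the hypothesis of Lemma 7. The first claim then holds with $f=h$, and the second follows from Lemma 7.

Let $L=\lceil c_0\log(mn)\rceil$, where the absolute constant $c_0$ is chosen in Step 2. If $L>m$, let $h(R)=A$ for all $R$. Otherwise, fix a set $M\subseteq A$ with $|M|=L$.

*Step 1: Signatures.* Given $R$, let $T(R)$ be the tournament obtained from the majority relation by breaking ties according to a fixed order of $A$. Let $\pi$ be the first ordering in the list $\Pi$ of Lemma 5 for which $K=K(T(R),\pi)$ has at most $k$ members. Let $t$ be the last member of $K$. Let $z$ be the first alternative in the fixed order with $z\ne t$ and $z\succsim_R t$, and let $z=t$ if there is no such alternative. Finally, let $y=g(R)$. The *signature* of $R$ is
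$$s(R)=\bigl(\pi,\ y,\ z,\ K\cap(M\cup\{y,z\})\bigr).$$

A signature $s$ determines the set $D_s=M\cap(K\cup\{y,z\})$, which has at most $k+2$ elements. The number of signatures is at most
$$4m^4\sum_{j\le k}\binom Lj\ \le\ 4m^4\,100^k\Bigl(1+\frac1{100}\Bigr)^L\ \le\ 4m^4\,100^k e^{L/100}.$$

*Step 2: The family of subsets.* The labels are the pairs $\alpha=(s,j)$, where $s$ is the signature of some profile with $n$ voters and $j\in\{0,\dots,n\}$. Let $W_\alpha=D_s\cup C_\alpha$, where the sets $C_\alpha$ are independent and uniformly random subsets of $M$.

Fix labels with $\alpha=(s,j)\notin\{\beta,\gamma\}$. Each element of $M\setminus D_s$ lies in $(W_\beta\cap W_\gamma)\setminus W_\alpha$ with probability at least $1/8$, independently of the other elements. So (2) fails for this triple with probability at most $e^{-(L-k-2)/8}$. Summing over all triples, the probability that (2) fails is at most
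$$\bigl(4(n+1)m^4\,100^k\bigr)^3\,e^{(k+2)/8}\;e^{-(1/8-3/100)L}.$$
Since $k\le\log m+2$ and $mn\geq2$, the first two factors together are bounded by a fixed power of $mn$. The expression is thus less than 1 for a sufficiently large absolute constant $c_0$. We fix a family that satisfies (2).

*Step 3: The SCC.* By Lemma 6, at least one of the $n+1$ labels $(s(R),j)$ is improvable for no voter in $R$. Let $\alpha$ be the one with the least $j$, and define
$$h(R)=K\cup\{y,z\}\cup W_\alpha .$$
This SCC is anonymous and contains $g(R)$. It returns at most $k+2+L=O(\log(mn))$ alternatives, and $h(R)\cap M=W_\alpha$.

It also satisfies the hypothesis of Lemma 7. By Lemma 5, every $w\ne t$ is weakly beaten by another alternative in $K$. If $R$ has no Condorcet winner, then $z\neq t$ and $z$ weakly beats $t$.

*Step 4: Group-strategyproofness.* Suppose that a group deviates from $R$ to $R'$ and that all its members prefer $Y=h(R')$ to $X=h(R)$. Let $\alpha$ and $\alpha'$ be the labels used for $R$ and $R'$.

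The two conditions defining Fishburn's extension are preserved when both sets are intersected with $M$. If $\alpha\ne\alpha'$, every member therefore prefers $W_{\alpha'}$ to $W_\alpha$, which contradicts the choice of $\alpha$. So $\alpha=\alpha'$. In particular, $\pi$, $y$, and $z$ are the same for both profiles.

Since $X\neq Y$, the chains $K$ and $K'$ of the two profiles differ. Let $x$ be the $\pi$-first alternative that belongs to exactly one of them. As the signatures agree, $x\notin M\cup\{y,z\}$. So $x$ belongs to exactly one of $X$ and $Y$. The members that precede $x$ are the same in both chains, and we denote their set by $U\subseteq X\cap Y$. There are two cases.

- If $x\in K'\setminus K$, then some $u\in U$ beats $x$ in $T(R)$ and loses to $x$ in $T(R')$. Hence some member $i$ of the group has $u\succ_i x$ in $R$. Since $x\in Y\setminus X$ and $u\in X$, he does not prefer $Y$ to $X$.
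- If $x\in K\setminus K'$, then some $u\in U$ loses to $x$ in $T(R)$ and beats $x$ in $T(R')$. Hence some member $i$ of the group has $x\succ_i u$ in $R$. Since $x\in X\setminus Y$ and $u\in Y$, he does not prefer $Y$ to $X$.

Both cases contradict our assumption. ∎

**Proof of Theorem 3.** Let $\ell=\lfloor\log m-2\log\log m\rfloor$. There is nothing to prove unless $\ell\ge1$. In that case $m>64$, and hence $\ell<m/10$.

In a uniformly random tournament, the probability that there is a set of $\ell$ alternatives that no single outside alternative beats entirely is at most
$$m^\ell(1-2^{-\ell})^{m-\ell}\le\exp\bigl(\ell\ln m-(m-\ell)2^{-\ell}\bigr)\le\exp\bigl((\ln2-0.9)\log^2m\bigr)<1.$$
So there is a tournament $T$ in which every set of at most $\ell$ alternatives is beaten entirely by some outside alternative.

We build a profile $R$ as follows.

1. For each $w\in A$, let $\sigma_w$ list the alternatives that beat $w$ in $T$, then $w$, and then the rest. Include one voter with $\sigma_w$ and one with its reverse.
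2. Add one arbitrary voter.
3. Whenever $a$ beats $b$ in $T$ but this voter prefers $b$ to $a$, add two voters. One reports $a,b$ followed by the other alternatives. The other reports these alternatives in reverse order, followed by $a,b$. This raises the margin of $a$ over $b$ by 2 and changes no other margin.
4. So far, the number of voters is odd and at most $2m+1+m(m-1)\le n$. Add pairs of voters with opposite rankings until there are $n$ voters.

The majority relation of $R$ is $T$, and every comparison is decided by a margin of 1. Suppose that $|f(R)|\le \ell$. Then some $w\notin f(R)$ beats all alternatives in $f(R)$, so the voter with ranking $\sigma_w$ prefers $\{w\}$ to $f(R)$. By moving $w$ to the top, he reverses every defeat of $w$ and makes it the Condorcet winner. This contradicts strategyproofness. Hence $|f(R)|\ge \ell+1>\log m-2\log\log m$. ∎
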